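# Reducing Multicommodity Network Design to a Single Commodity under Sub-Additive Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study splittable multicommodity flow in undirected graphs when the cost is an arbitrary monotone sub-additive function of the whole vector of edge loads. Non-uniform buy-at-bulk network design is the case in which this function is a sum over the edges. Other cases express congestion, degree bounds and diseconomies of scale. Chekuri, Hajiaghayi, Kortsarz and Salavatipour (FOCS '06) approximated the buy-at-bulk case through a density version of the single-source problem.

We show that a reduction to one commodity exists for every such cost. For $h$ pairs with arbitrary demands, an $\alpha$-approximation for the single-commodity problem, with prescribed amounts at many sources and sinks, gives a randomized $O(\alpha\log^2h)$-approximation for the multicommodity problem. The reduction keeps the graph and never evaluates the cost. It also extends the approximate max-flow min-cut theorem to all monotone sub-additive costs, with gap $O(\log^2h)$; the gap can be $\Omega(\log h)$. As an application, we approximate non-uniform buy-at-bulk with degree bounds and a common hard edge capacity. For integer demands of total $D$, we lose $O(\log^2h\log D)$ in expected cost and in degrees, and $O(\log^2h)$ in capacity.

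## 1 Introduction

The cost of a communication network is seldom proportional to its traffic. Bandwidth is cheaper in large quantities, and the buy-at-bulk model captures this with a sub-additive cost on each link. But a router also has a limited number of ports, a conduit holds only so much cable, and power consumption grows faster than speed. Each such feature has needed its own algorithm, and an important difficulty has been the passage from one commodity to many. We show that this passage can be made once, for all of them.

The input is an undirected graph $G=(V,E)$ and $h\ge2$ pairs $s_1t_1,\dots,s_ht_h$ with positive demands $d_i$. A *routing* sends $d_i$ units of splittable flow from $s_i$ to $t_i$ for every $i$. Its *load* $x\in\mathbb R_+^E$ records the total flow on each edge. The cost of the routing is $\Phi(x)$, where $\Phi:\mathbb R_+^E\to\mathbb R_+$ is *monotone* and *sub-additive*:

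$$x\le x'\ \Rightarrow\ \Phi(x)\le\Phi(x'),\qquad \Phi(x+x')\le\Phi(x)+\Phi(x').$$

We call the problem of finding a cheapest routing MC-SA, and denote its optimum value by OPT. Examples of $\Phi$ include:

- $\sum_e f_e(x_e)$ with each $f_e$ monotone and sub-additive, which is non-uniform buy-at-bulk (MC-BB);
- the congestion $\max_e x_e/q_e$ for capacities $q_e$;
- the degree violation $\max_v|\{e\ni v:x_e>0\}|/b_v$ for bounds $b_v$;
- $\big(\sum_{e:x_e>0}(c_e+\ell_ex_e^p)\big)^{1/p}$ for $p\ge1$, which models energy use.

Sums and maxima of such functions are again monotone and sub-additive, so these objectives can be combined.

In the single-commodity problem SC-SA, each vertex has a prescribed net supply and any source may serve any sink. An *orientation* $\sigma\in\{-1,0,1\}^h$ turns the pairs into such an instance. If $\sigma_i=1$, then $s_i$ supplies $d_i$ units and $t_i$ absorbs $d_i$ units. If $\sigma_i=-1$ the roles are exchanged, and if $\sigma_i=0$ the pair is left out. A flow $g$ with these net supplies is a *$\sigma$-flow*. Its load is written $|g|$, and the optimum cost of a $\sigma$-flow is $\mathrm{OPT}_\sigma$. Reversing or deleting commodities in a routing gives a $\sigma$-flow, so $\mathrm{OPT}_\sigma\le\mathrm{OPT}$.

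A $\sigma$-flow need not connect any terminal to its own partner. Our main theorem says that a few of them nevertheless provide enough capacity for all pairs at once.

**Theorem 1.1** *There is a randomized algorithm which, given an undirected graph and $h$ pairs with arbitrary positive demands, adaptively requests $\sigma$-flows for $T=O(\log^2h)$ orientations $\sigma$. Whatever answers $g_1,\dots,g_T$ it receives, it returns a routing whose load on every edge satisfies*

$$x\le4\,(|g_1|+\dots+|g_T|).$$

*Its expected running time is polynomial in the size of the instance and the answers.*

The theorem does not mention $\Phi$, so it transfers any number of sub-additive guarantees simultaneously.

**Corollary 1.2** *Let $\Phi$ be monotone and sub-additive.*

1. *An $\alpha$-approximation for SC-SA on $(G,\Phi)$ gives a randomized $O(\alpha\log^2h)$-approximation for MC-SA on $(G,\Phi)$.*
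2. $\max_\sigma\mathrm{OPT}_\sigma\le\mathrm{OPT}\le O(\log^2h)\cdot\max_\sigma\mathrm{OPT}_\sigma$.

When $\Phi$ is the congestion, $\max_\sigma\mathrm{OPT}_\sigma$ is exactly the largest ratio of demand to capacity across a cut. Part 2 is therefore an approximate max-flow min-cut theorem that needs no convexity. The congestion case also shows that $\log^2h$ cannot be replaced by $o(\log h)$.

The reduction still needs an algorithm for $\sigma$-flows, and we supply two. In *constrained MC-BB*, the cost is $\sum_ef_e(x_e)$ with $f_e(0)=0$. A routing is feasible if every load is at most a common integer capacity $q\ge1$ and each vertex $v$ meets at most $b_v$ edges of positive load. Demands are integers of total $D$. We may assume $q\le D$, and $q=D$ is the uncapacitated case.

**Theorem 1.3** *Given a feasible instance of constrained MC-BB, one can find in expected polynomial time a routing with expected cost $O(\log^2h\log2q)\cdot\mathrm{OPT}$, degrees $O(\log^2h\log2q)\cdot b_v$, and loads $O(\log^2h)\cdot q$.*

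Because the graph is unchanged, algorithms for special graph classes also transfer. In the following case the capacities may differ from edge to edge.

**Corollary 1.4** *Consider feasible instances of MC-BB with concave $f_e$ satisfying $f_e(0)=0$, integer demands and arbitrary integer capacities $q_e$, on graphs of fixed treewidth. A routing of cost $O(\log^2h)\cdot\mathrm{OPT}$ with loads $O(\log^2h)\cdot q_e$ can be found in expected time polynomial in the input size and $D$.*

**Related Work:** Charikar and Karagiozova [6] gave the first non-trivial ratio for MC-BB. Chekuri, Hajiaghayi, Kortsarz and Salavatipour [7] obtained the first poly-logarithmic ratio, $O(\log^4h)$, by repeatedly buying junction trees of low density. Their analysis divides the optimum cost among such trees, and so uses the fact that the cost is a sum. Improvements and LP bounds followed in [14, 8]. Gholami and Hajiaghayi [10] recently gave an $O(\log h)$-approximation for edge and node costs, with a matching integrality gap. For MC-BB without side constraints their ratio is better than ours. None of these results allows degree bounds or hard capacities.

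For fixed costs and a common capacity, poly-logarithmic bicriteria algorithms are known for edges [1, 2] and for nodes [15]. Degree bounds are well understood when there are only fixed costs [16]. We know of no published poly-logarithmic result that combines either constraint with non-uniform buy-at-bulk costs for arbitrary pairs.

The $\Theta(\log h)$ flow-cut gap is due to [17, 18, 3], and it was extended to polymatroidal networks in [9]. The upper bounds rest on duality and metric embeddings. That route is closed to us, since concave costs lack a tight dual.

Our method descends from the cut-matching game of Khandekar, Rao and Vazirani [13], from which we take averaging along matchings and random projections. Entropy was used to analyze that game in [12] and later in [11]. The game builds an expander on a given set of vertices. It has been combined with graph decompositions in capacitated network design [1] and in constructing hierarchical cut approximations [20]. We play directly with an arbitrary set of pairs and use no decomposition. Section 5 adapts the random merging of Meyerson, Munagala and Plotkin [19].

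### 1.1 Overview of Algorithmic Ideas

Every terminal holds a probability distribution over the terminals, initially concentrated on itself. A $\sigma$-flow fractionally matches its sources with its sinks, and we average the distributions of matched terminals. The distribution at $v$ then describes where $v$ can send its demand using the flows received so far. All terminals can do this together within the load of those flows. Once the distributions of $s_i$ and $t_i$ overlap substantially, the two can meet, and we retire the pair.

Unlike in the cut-matching game, the distributions need not approach a common limit, because unrelated pairs may never mix. We also need overlap for every pair, not just for most. The main idea is to give a distribution $u$ the weight $e^{-H(u)}$, where $H$ is entropy, and to represent it by the vector $e^{-H(u)/2}\sqrt u$. Averaging two distributions lowers their total weight by a constant fraction of the squared distance between their vectors. The two vectors of an unretired pair form a constant angle, so a random hyperplane through the origin separates them with constant probability.

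We orient the separated pairs across the hyperplane. Every possible answer then removes an $\Omega(1/\log h)$ fraction of the remaining weight. This gives $O(\log^2h)$ rounds for polynomially related demands.

For arbitrary demands we run one copy of this process for each scale of demand, with the copies sharing their requests. A cycle decomposition divides each answer among the scales. Light pairs may travel along heavy pairs, at little extra load.

**Organization:** Section 2 fixes notation and Section 3 proves two lemmas about distributions. Section 4 gives the reduction and its limits. Section 5 contains the applications, and Section 6 lists open questions.

## 2 Preliminaries

Give each edge a reference direction. A flow is a vector $g\in\mathbb R^E$, and $\partial g\in\mathbb R^V$ is its net outflow. Put $\chi_i=\mathbf 1_{s_i}-\mathbf 1_{t_i}$. A routing consists of flows $F_i$ with $\partial F_i=d_i\chi_i$, and has load $\sum_i|F_i|$. A $\sigma$-flow satisfies $\partial g=\sum_i\sigma_id_i\chi_i$. A weighted collection of walks defines a flow whose load is at most that of the walks. Optimum values are understood as infima, and $\log$ has base 2.

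We treat the $2h$ ends of the pairs as distinct *terminals*, even if some lie at the same vertex. For an end $v$ of pair $i$ we write $d_v=d_i$. Under an orientation, a pair with $\sigma_i\ne0$ has a *sender*, which supplies flow, and a *receiver*.

Let $\pi(v,w)=\pi(w,v)\ge0$ be numbers that vanish unless one of $v,w$ is a sender and the other a receiver. Put $r_v=\sum_w\pi(v,w)$. We call $\pi$ a *plan* if $r_v=d_v$ for every sender and receiver. We call it a *half-plan* if $d_v/2\le r_v\le d_v$ for all of them.

**Proposition 2.1** *From a $\sigma$-flow $g$ one can compute a plan $\pi$, and a flow of value $\pi(v,w)$ from each sender $v$ to each receiver $w$, such that these flows have total load at most $|g|$.*

**Proof.** Attach each terminal to its vertex by a new pendant edge and extend $g$ over these edges. Decompose the result into paths and cycles, and discard the cycles. □

## 3 Two mixing lemmas

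Let $U$ be the set of terminals of some of the pairs. For a probability distribution $u$ on $U$, define

$$H(u)=-\sum_zu(z)\ln u(z),\qquad\varphi(u)=e^{-H(u)},\qquad y(u)=\sqrt{\varphi(u)}\cdot\sqrt u\in\mathbb R^U,$$

where $\sqrt u$ is taken coordinatewise. Then $1/(2h)\le\varphi(u)\le1$ and $\|y(u)\|^2=\varphi(u)$. The function $\varphi$ is convex, being the exponential of a convex function. The *overlap* of $u$ and $u'$ is $\sum_z\min\{u(z),u'(z)\}$.

### 3.1 A lemma on averaging

**Lemma 3.1** *For any two distributions $u,u'$,*

$$\varphi(u)+\varphi(u')-2\varphi\Big(\frac{u+u'}2\Big)\ge\frac13\|y(u)-y(u')\|^2.$$

**Proof.** Let $\bar u=(u+u')/2$ and $\beta=\langle\sqrt u,\sqrt{u'}\rangle\in[0,1]$. Applying $-\ln t\ge1-t$ with $t=\sqrt{\bar u(z)/u(z)}$ gives

$$\sum_zu(z)\ln\frac{u(z)}{\bar u(z)}\ge2-2\langle\sqrt u,\sqrt{\bar u}\rangle=\|\sqrt u-\sqrt{\bar u}\|^2.$$

The same holds for $u'$. The mean of the two left sides is $\Delta=H(\bar u)-\frac12(H(u)+H(u'))$. Hence

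$$\Delta\ge\tfrac12\big(\|\sqrt u-\sqrt{\bar u}\|^2+\|\sqrt{u'}-\sqrt{\bar u}\|^2\big)\ge\tfrac14\|\sqrt u-\sqrt{u'}\|^2=\tfrac12(1-\beta).$$

By concavity, $1-e^{-t/2}\ge(1-e^{-1/2})t\ge t/3$ on $[0,1]$. So $1-e^{-\Delta}\ge(1-\beta)/3$.

Write $a=\sqrt{\varphi(u)}$ and $a'=\sqrt{\varphi(u')}$. Since $\varphi(\bar u)=aa'e^{-\Delta}$, the left side of the lemma equals $(a-a')^2+2aa'(1-e^{-\Delta})$. On the other hand, $\|y(u)-y(u')\|^2=(a-a')^2+2aa'(1-\beta)$. Comparing the two expressions proves the lemma. □

### 3.2 A lemma on random directions

Suppose each $v\in U$ holds a distribution $u_v$, and write $y_v=y(u_v)$. Let $A$ be a non-empty set of pairs, each of whose two distributions have overlap less than $1/2$. Define

$$\Psi=\sum_{i\in A}d_i\big(\varphi(u_{s_i})+\varphi(u_{t_i})\big),\qquad\Lambda=4\ln(2h)+24.$$

For $\xi\in\mathbb R^U$ put $p_v=\langle\xi,y_v\rangle$. A pair $i\in A$ is *split* if $p_{s_i}p_{t_i}<0$. We call $\xi$ *good* if

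- (a) $(p_v-p_w)^2\le\Lambda\|y_v-y_w\|^2$ for all $v,w\in U$, and
- (b) $Z:=\sum_{i\text{ split}}d_i(p_{s_i}^2+p_{t_i}^2)\ge\Psi/70$.

**Lemma 3.2** *A standard Gaussian vector $\xi$ is good with probability at least $1/20000$.*

**Proof.** By the Gaussian tail bound and a union bound, (a) fails with probability at most $(2h)^2e^{-\Lambda/2}=e^{-12}$.

Consider a pair $st$ of $A$ with overlap $\omega<1/2$, and let $\theta$ be the angle between $y_s$ and $y_t$. Write each product $u_s(z)u_t(z)$ as its smaller factor times its larger factor. Cauchy–Schwarz then gives

$$\cos\theta=\sum_z\sqrt{u_s(z)u_t(z)}\le\sqrt{\omega(2-\omega)}<\sqrt3/2.$$

Thus $\theta>\pi/6$. The projection of $\xi$ on the plane of $y_s,y_t$ has a uniform direction and an independent length of mean square 2. The pair is split when the direction lies in one of two wedges of angle $\theta$, each bordering the line orthogonal to $y_s$. Therefore

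$$\mathbb E\big[p_s^2\cdot\mathbf 1_{\text{split}}\big]=\varphi(u_s)\cdot\frac2\pi\int_0^\theta\sin^2\psi\,d\psi\ge\varphi(u_s)\Big(\frac16-\frac{\sqrt3}{4\pi}\Big)\ge\frac{\varphi(u_s)}{35}.$$

The same holds for $t$, so $\mathbb EZ\ge\Psi/35$.

Since $\mathbb Ep_v^4=3\varphi(u_v)^2$, Minkowski's inequality gives $\mathbb EZ^2\le3\Psi^2$. By the Paley–Zygmund inequality, (b) holds with probability at least $(\mathbb EZ)^2/(4\,\mathbb EZ^2)\ge1/14700$. Finally, $1/14700-e^{-12}>1/20000$. □

## 4 The Reduction to a Single Commodity

We first treat demands of bounded ratio. The procedure accepts half-plans, which is the slack needed for arbitrary demands in Section 4.3.

### 4.1 The algorithm for demands of bounded ratio

Let $B$ be a set of at most $h$ pairs with demands in $[d_{\min},\rho\,d_{\min}]$, and let $U$ be its set of terminals. The set $A$ holds the pairs that are not yet retired.

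**Procedure Mix** $(B)$

1. Let $A\leftarrow B$. For each $v\in U$, let $u_v$ be the point mass at $v$.
2. **While** $A\ne\emptyset$ **Do**
   - (a) Draw standard Gaussian vectors until a good $\xi$ is found.
   - (b) In each split pair, make the end with $p_v>0$ the sender. Set $\sigma_i=0$ for all other pairs.
   - (c) Announce $\sigma$ and receive a half-plan $\pi$ for it.
   - (d) Simultaneously for all $v$, set $u_v\leftarrow u_v+\sum_w\frac{\pi(v,w)}{2d_v}(u_w-u_v)$.
   - (e) Remove from $A$ every pair whose distributions have overlap at least $1/2$.

By Lemma 3.2, step 2(a) takes $O(1)$ trials in expectation.

Let $\pi_\tau$ be the half-plan of round $\tau$. The *link graph* is a multigraph on $U$. For each round $\tau$, each sender $v$ and each receiver $w$ of that round, it has a link $vw$ of capacity $\pi_\tau(v,w)$.

### 4.2 Analysis of the algorithm

**Lemma 4.1** *Whatever half-plans it receives, Mix stops after $T=O(\log h\cdot\log(h\rho))$ rounds. In the link graph, all pairs $i\in B$ can then simultaneously send $d_i/2$ units within the capacities, along walks of at most $2T$ links.*

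The proof uses two claims.

**Claim 4.2** *Each round multiplies $\Psi$ by at most $1-1/(420\Lambda)$.*

**Proof.** The new distribution at $v$ is a convex combination. It gives weight $1-r_v/d_v$ to $u_v$ and weight $\pi(v,w)/d_v$ to each $(u_v+u_w)/2$. All senders and receivers belong to pairs of $A$. By convexity of $\varphi$, step 2(d) lowers $\Psi$ by at least

$$\sum_{\substack{v\text{ sender}\\w\text{ receiver}}}\pi(v,w)\Big[\varphi(u_v)+\varphi(u_w)-2\varphi\Big(\frac{u_v+u_w}2\Big)\Big].$$

By Lemma 3.1 and property (a), each bracket is at least $(p_v-p_w)^2/(3\Lambda)$. Since $p_v>0>p_w$, this is at least $(p_v^2+p_w^2)/(3\Lambda)$. Using $r_v\ge d_v/2$ for senders and receivers, and then property (b), the decrease is at least

$$\frac1{3\Lambda}\sum_vr_vp_v^2\ge\frac Z{6\Lambda}\ge\frac\Psi{420\Lambda}.$$

Step 2(e) can only lower $\Psi$ further. □

**Claim 4.3** *After $T$ rounds, all terminals can simultaneously send flow in the link graph within the capacities, so that $v$ sends $d_vu_v(z)$ units to each $z\in U$. The walks used have at most $T$ links.*

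**Proof.** Let $P_\tau$ be the stochastic matrix with off-diagonal entries $P_\tau(v,w)=\pi_\tau(v,w)/(2d_v)$. By step 2(d), the final $u_v$ is row $v$ of $P_TP_{T-1}\cdots P_1$.

Place mass $d_v$ at each $v$, and move all the mass according to $P_T$, then $P_{T-1}$, and so on down to $P_1$. The mass that starts at $v$ ends distributed as $d_vu_v$.

Since $d_vP_\tau(v,w)=d_wP_\tau(w,v)$, the total mass at each $v$ remains $d_v$ after every step. Thus the link $vw$ of round $\tau$ carries $\pi_\tau(v,w)/2$ in each direction, which adds up to its capacity. □

**Proof of Lemma 4.1.** Initially $\Psi\le2h\rho\,d_{\min}$. As long as $A\ne\emptyset$ we have $\Psi\ge d_{\min}/h$. By Claim 4.2 there are at most $1+420\Lambda\ln(2h^2\rho)$ rounds.

The distributions of a retired pair never change again, so at the end every pair has overlap at least $1/2$. Take the flows of Claim 4.3. For each pair $i$ and each $z$, join $d_i\min\{u_{s_i}(z),u_{t_i}(z)\}$ units of the flow from $s_i$ to $z$ with the same amount of the reversed flow from $t_i$ to $z$. This sends at least $d_i/2$ units from $s_i$ to $t_i$, and any excess is discarded. □

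Irrational numbers occur only in $y_v$, $\xi$ and the test for goodness, and they affect only the choice of $\sigma$. Since $\Psi\ge d_{\min}/h$ while the procedure runs, $O(\log(h\rho))$ bits of precision make the resulting error in Claim 4.2 a negligible fraction of $\Psi/\Lambda$.

### 4.3 Arbitrary demands

**Proof of Theorem 1.1.** For each integer $k$, the pairs with $(2h)^k\le d_i<(2h)^{k+1}$ form a *band*. We handle the even bands and the odd bands separately and add the two routings. Fix one parity. We call pair $j$ *lighter* than pair $i$, and $i$ *heavier* than $j$, if $j$ lies in a lower band of this parity. In that case $d_j<d_i/(2h)$, and so

$$\sum_{j\text{ lighter than }i}d_j\le d_i/2.\tag{1}$$

Form $G^+$ from $G$ by adding an auxiliary edge $a_i$, with reference direction $s_i\to t_i$, for each pair. Run one copy of Mix for each non-empty band, with $\rho=2h$. In each round we combine the announced orientations into one orientation $\sigma$; a copy that has stopped announces zeros. We request one $\sigma$-flow $g$ and take the plan $\pi$ of Proposition 2.1.

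*Dividing the plan among the bands.* Build a directed graph on the terminals. It has a *plan arc* of weight $\pi(v,w)$ from each sender $v$ to each receiver $w$. For each pair with $\sigma_i\ne0$, it has a *return arc* of weight $d_i$ from the receiver to the sender. These weights form a circulation, which we decompose into weighted simple cycles.

Assign each cycle to the lowest band $B$ that has a return arc on it, and delete the return arcs of $B$ from the cycle. What remains are paths from senders of $B$ to receivers of $B$. They consist of plan arcs and return arcs of heavier pairs. Let $\pi^B(v,w)$ be the total weight of these paths from $v$ to $w$.

We claim that $\pi^B$ is a half-plan. The cycles through the return arc of a pair $i\in B$ have total weight $d_i$. Those not assigned to $B$ also contain the return arc of a lighter pair, so by (1) they have total weight at most $d_i/2$. Each of the others contributes exactly one path starting at the sender of $i$ and one ending at its receiver. This proves the claim, and we pass $\pi^B$ to the copy of Mix for $B$.

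We realize the paths in $G^+$ by replacing plan arcs with the flows of Proposition 2.1, and the return arc of pair $k$ with $a_k$. Each cycle was assigned to only one band. Hence the links created in this round, over all bands, put load at most $|g|$ on $E$.

*Building the routing.* All copies stop within $O(\log^2h)$ rounds. Let $X$ be the sum of $|g|$ over these rounds. Apply Lemma 4.1 to each band, multiply the flows by 4, and cancel flow cycles within each commodity. We obtain acyclic flows $F_i$ in $G^+$ of value $2d_i$ from $s_i$ to $t_i$. Their total load on $E$ is at most $4X$, and $F_i$ uses $a_k$ only if $k$ is heavier than $i$. Acyclicity gives $|F_i(a_k)|\le2d_i$, so (1) yields

$$\sum_i|F_i(a_k)|\le d_k.\tag{2}$$

Let $F_i^E$ be the restriction of $F_i$ to $E$. Going from the highest band to the lowest, define flows in $G$ by

$$\widehat F_i=F_i^E+\sum_{k\text{ heavier than }i}\frac{F_i(a_k)}{2d_k}\,\widehat F_k.$$

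By induction, $\partial\widehat F_i=2d_i\chi_i$. By (2), on every edge

$$\sum_i|\widehat F_i|\le4X+\frac12\sum_k|\widehat F_k|.$$

So the flows $\widehat F_i/2$ form a routing with load at most $4X$. Adding the two parities gives the bound in the theorem. Once such a routing is known to exist, linear programming finds one in polynomial time. □

**Proof of Corollary 1.2.** Monotonicity and sub-additivity give $\Phi(x)\le4\sum_\tau\Phi(|g_\tau|)$. For part 1, answer each request with the approximation algorithm, so that $\Phi(|g_\tau|)\le\alpha\,\mathrm{OPT}_\sigma\le\alpha\,\mathrm{OPT}$. For part 2, answer with flows whose costs are arbitrarily close to $\mathrm{OPT}_\sigma$. □

### 4.4 Limits of the reduction

**Proposition 4.4** *The factor in Corollary 1.2(2) and the number of requests in Theorem 1.1 must both be $\Omega(\log h)$ in the worst case.*

**Proof.** Let $\Phi$ be the congestion. Let $\lambda$ be the largest ratio, over all cuts, of the demand separated by the cut to its capacity. By the single-commodity max-flow min-cut theorem, $\mathrm{OPT}_\sigma\le\lambda$ for every $\sigma$. Equality holds when the pairs separated by a worst cut are all oriented across it in the same direction.

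Leighton and Rao [17] showed that $\mathrm{OPT}=\Omega(\log h)\cdot\lambda$ on bounded-degree expanders with a unit demand between every two vertices. This proves the first statement. Optimal answers to $T$ requests give $\mathrm{OPT}\le4T\lambda$, which proves the second. □

Adaptivity is also necessary. The proof uses the standard linear-algebra step from discrepancy theory [5].

**Proposition 4.5** *Let $G$ be the complete graph on $2h$ vertices, matched into $h$ pairs of unit demand. For any $T$ orientations fixed in advance, there are answers $g_\tau$ such that a routing of load at most $C\sum_\tau|g_\tau|$ exists only if $CT^2\ge h$.*

**Proof.** Take a vertex of the polytope $\{\epsilon\in[-1,1]^h:\langle\epsilon,\sigma^\tau\rangle=0\text{ for all }\tau\}$. At most $T$ of its coordinates differ from $\pm1$. Rounding these to a nearest sign gives $\epsilon\in\{\pm1\}^h$ with $|\langle\epsilon,\sigma^\tau\rangle|\le T$ for all $\tau$.

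Let $S$ contain $s_i$ when $\epsilon_i=1$ and $t_i$ otherwise. The net supply of $S$ under $\sigma^\tau$ is $\langle\epsilon,\sigma^\tau\rangle$. Answer by matching senders to receivers along single edges, on the same side of $S$ whenever possible. All the answers together put at most $T^2$ units across the cut, whereas a routing needs $h$. □

## 5 Approximation Algorithms for Constrained MC-BB

We now find $\sigma$-flows for constrained MC-BB. Their cost is compared with the multicommodity optimum, which is all that Theorem 1.3 needs. We assume that $f_e$ can be evaluated in polynomial time, that $s_i\ne t_i$, and that $G$ has no loops.

### 5.1 The approximation algorithm

The basic step is a parity factor computation, a classical consequence of weighted matching (see [21]).

**Lemma 5.1** *Given edge weights and a set $W\subseteq V$, consider the edge sets $K$ with $\deg_K(v)\le b_v$ for all $v$ whose set of odd-degree vertices is $W$. If one exists, one of minimum weight can be found in polynomial time.*

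**Proof.** For each edge $e=vw$, create nodes $e_v,e_w$ and join them by an edge with the weight of $e$. Let $b'_v$ be the largest integer of the parity required at $v$ that is at most $\min\{b_v,\deg_G(v)\}$. For each $v$, make the nodes $e_v$ a clique, and add $\deg_G(v)-b'_v$ further nodes adjacent to all of them. These additional edges have weight zero.

A set $K$ of edges $e_ve_w$ extends to a perfect matching using only additional edges exactly when every $b'_v-\deg_K(v)$ is non-negative and even. So a minimum-weight perfect matching solves the problem. □

Rename the ends of the pairs so that $\sigma_i\in\{0,1\}$. Put $m=\lfloor\log q\rfloor$ and $Q=2^m$, so that $Q\le q<2Q$. The procedure rounds the remaining demands $\delta_i$ to multiples of increasing powers of two.

**Procedure Round** $(\sigma)$

1. Let $g\leftarrow0$ and $\delta_i\leftarrow\sigma_id_i$ for all $i$.
2. **For** $j=0,\dots,m-1$ **Do**
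   - (a) Let $I_j$ be the set of pairs for which $\delta_i/2^j$ is odd. Let $W$ be the set of odd-degree vertices of the auxiliary edges $\{a_i:i\in I_j\}$.
   - (b) Apply Lemma 5.1 to $W$ with weights $f_e(2^j)$. Call the result $K_j$ and its weight $C_j$.
   - (c) Partition $K_j\cup\{a_i:i\in I_j\}$ into cycles. Push $2^j$ units around each cycle in a uniformly random direction.
   - (d) Add the flow on $K_j$ to $g$. For $i\in I_j$, add the signed flow on $a_i$ to $\delta_i$.
3. Find an integral flow $z$ minimizing $\sum_ef_e(Q)|z_e|$ subject to $\partial z=\sum_i(\delta_i/Q)\chi_i$ and $|z_e|\le3$, with inflow and outflow each at most $3b_v$ at every vertex $v$.
4. Return $g+Qz$.

Step 3 is an ordinary minimum-cost flow problem. Replace $v$ by a path $v^{\rm in}\to v\to v^{\rm out}$ with both capacities $3b_v$ and the supply at its middle. Replace each edge $vw$ by arcs $v^{\rm out}w^{\rm in}$ and $w^{\rm out}v^{\rm in}$ of capacity 3. Opposite flows on an edge are cancelled at the end.

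### 5.2 Analysis of the algorithm

Fix a feasible routing $F_1^*,\dots,F_h^*$ with load $x^*$ and cost $C^*$. We may assume that each $F_i^*$ is acyclic.

**Lemma 5.2** *Round returns a $\sigma$-flow with expected cost at most $(4m+2)C^*$, degrees at most $(m+6)b_v$, and loads at most $4q$.*

Step 2(c) pushes a circulation, so throughout the procedure

$$\partial g+\sum_i\delta_i\chi_i=\sum_i\sigma_id_i\chi_i.\tag{3}$$

At the start of iteration $j$, each $\delta_i$ is a non-negative multiple of $2^j$. Every change to $\delta_i$ has conditional mean zero, so $\mathbb E\delta_i\le d_i$. Consequently $\Pr[i\in I_j]\le d_i/2^j$.

We also use the following inequality, valid for $t>0$:

$$(x/t)\,f_e(t)\le2f_e(x)\qquad\text{for }0\le x\le2t.\tag{4}$$

For $0<x\le t$ it follows from $f_e(t)\le\lceil t/x\rceil f_e(x)$. For $t\le x\le2t$ it follows from monotonicity.

**Claim 5.3** *The set $K_j$ always exists, and $\mathbb EC_j\le2C^*$.*

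**Proof.** For each $i\in I_j$, sample one path from a path decomposition of $F_i^*$, with probability proportional to its flow. The symmetric difference $K^*$ of these paths has odd-degree set $W$. It lies in the support of $x^*$, so it obeys the degree bounds and is a candidate in step 2(b).

Over both the sampling and the earlier iterations,

$$\Pr[e\in K^*]\le\min\Big\{1,\ \sum_i\frac{d_i}{2^j}\cdot\frac{|F_i^*(e)|}{d_i}\Big\}=\min\{1,\ x_e^*/2^j\}.$$

By (4) and monotonicity, $f_e(2^j)\Pr[e\in K^*]\le2f_e(x_e^*)$. Summing over $e$ proves the claim. □

**Claim 5.4** *Step 3 is feasible, and its optimum is at most $2C^*+\sum_jC_j$.*

**Proof.** By (3), the flow $z^*=(\sum_i\sigma_iF_i^*-g)/Q$ has the required net supplies. Also

$$|z_e^*|\le x_e^*/Q+\sum_{j:\,e\in K_j}2^{j-m}.$$

This is at most 3, because $x_e^*\le q<2Q$. Summing over the edges at $v$ gives at most $2b_v+b_v$, since the support of $x^*$ and each $K_j$ obey the degree bounds. Thus $z^*$ is a fractional solution.

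Its objective value is at most $2C^*+\sum_jC_j$, by (4) and the inequality $2^{j-m}f_e(Q)\le f_e(2^j)$. All supplies and capacities are integers, so some integral solution is at least as good. □

**Proof of Lemma 5.2.** By (3), the output is a $\sigma$-flow. By sub-additivity and Claim 5.4, its cost is at most

$$\sum_jC_j+\sum_ef_e(Q)|z_e|\le2C^*+2\sum_jC_j.$$

Claim 5.3 now gives the bound on expected cost. Each load is at most $Q+3Q\le4q$. At vertex $v$, each $K_j$ contributes at most $b_v$ edges and the integral flow $z$ contributes at most $6b_v$. □

**Proof of Theorem 1.3.** Answer the $T=O(\log^2h)$ requests of Theorem 1.1 with Round, using fresh randomness each time. The resulting routing has expected cost at most $4T(4m+2)C^*$, degrees at most $T(m+6)b_v$, and loads at most $16Tq$. This holds for every feasible routing $F^*$, and $m\le\log q$. □

### 5.3 Arbitrary capacities in graphs of fixed treewidth

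**Proof of Corollary 1.4.** It suffices to answer each request with a cheapest $\sigma$-flow that obeys the capacities. Such a flow costs at most OPT, and Theorem 1.1 then gives both bounds.

Replace each edge by two opposite arcs of capacity $q_e$, and charge $f_e$ on the sum of their flows. The cost is concave and the flow polytope is integral, so some optimum is integral. After cancelling cycles it obeys the original capacities, and at most $D$ units enter or leave any vertex.

We find it by dynamic programming over a tree decomposition. A state records, for each vertex of the current bag, its net outflow on the edges processed so far. This is an integer in $[-D,D]$. Processing an edge means choosing its integer flow, and joining two branches means adding their states. When a vertex leaves the bag, its net outflow must equal its prescribed supply. For fixed treewidth there are polynomially many states in $D$ per bag. □

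## 6 Discussion and Future Work

The main open question is whether the gap in Corollary 1.2(2) is $\Theta(\log h)$ for all monotone sub-additive costs. One of our logarithms comes from the range of the entropy. The other comes from the random projection, and seems the more likely to be avoidable.

Lemma 4.1 also controls path lengths. If the demands are within a factor $\mathrm{poly}(h)$ of each other, Section 4.3 is not needed, and each route is a concatenation of $O(\log^2h)$ paths from the answers. If those paths have length at most $L$, the routes have length $O(L\log^2h)$. For such demands this extends the reduction to the budgeted problem of [7], with a common length bound and any monotone sub-additive cost. We have not proved the corresponding statement for arbitrary demands.

Finally, we do not obtain a poly-logarithmic bicriteria approximation for non-uniform hard capacities in general graphs. By Theorem 1.1, it now suffices to find one for a single commodity with prescribed supplies. It would also be interesting to match, under degree bounds or capacities, the logarithmic ratios known for uniform [4] and non-uniform [10] buy-at-bulk without them.
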